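# When Incentives Only Delay Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender with commitment power privately advises identical, short-lived users whether to try a product. She discounts geometrically, starts with a signal that is favorable with positive probability, and afterward learns only from consumption. For every integrable prior and every feedback process, a welfare-maximizing incentive-compatible policy performs a first-best experiment. Up to ties, it runs the same trials as the Gittins rule on almost every sample path, with an explicitly bounded delay. The reason is that private recommendations match the welfare of any scheme of prices and subsidies that saves and insures but does not borrow. A recommender who earns a commission performs the Gittins experiment for that commission, up to a finite cap. The welfare result extends to continuous time. It also extends to any number of ex ante symmetric products with independent binary qualities, under symmetric binary reviews or conclusive good news. It can fail when information arrives without consumption. *JEL Codes:* C61, D82, D83.

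## I. Introduction

A platform learns about a new product by persuading people to try it. Early users bear the cost of these trials and later users collect the benefit. The platform cannot dictate trials, so it must mix them with recommendations that users want to follow. Does this only slow learning, or does it also change which products are discovered and which are abandoned?

Che and Hörner (2018) find that it only slows learning when quality is binary and feedback is conclusive good news. Their constrained designer gives up at the same belief as an unconstrained one. They also show that the two thresholds differ in some variants of the model. There is a reason to expect such differences. A constrained designer has a second use for information, because it makes her later recommendations credible. She might therefore run trials that a planner would reject, or skip trials that use up too much credibility.

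This paper shows that she does neither, whatever the prior and the feedback. I consider one product, identical short-lived users, private recommendations, and geometric discounting. The designer has an initial signal and then learns only from consumption. Under every optimal policy, apart from ties, the number of trials before date $t$ satisfies

$$N^{FB}_{t-T}\;\le\;N^{SB}_t\;\le\;N^{FB}_t\qquad\text{almost surely.}$$

Here $FB$ and $SB$ denote the first and second best. The delay $T$ is deterministic and has a bound that does not involve the feedback process. Society eventually collects the first-best evidence and makes the first-best adoption decision.

The proof rests on an equivalence between information and money. Imagine a designer who can charge and subsidize users, insure her revenue, and save, but who cannot borrow. A designer with no money does just as well. Secret lotteries over the dates of her trials do the work of the savings account.

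Two further results follow. The first concerns a platform that earns a commission on consumption. It performs the experiment that is optimal for its commission, provided that the commission is below a finite cap. Above the cap, it performs the experiment for the cap and leaves every user with zero surplus.

The second concerns competing products. Take any number of ex ante symmetric products with independent binary qualities, and let feedback consist of symmetric likes and dislikes or of conclusive good news. An optimal policy is again a first-best policy with pauses, even though users may deviate to any product.

Section II gives an example and Section III the model. Section IV states the equivalence with money. Sections V, VI, and VII treat the benevolent designer, the biased designer, and competing products. Section VIII covers continuous time and background learning, including a counterexample. Section IX discusses earlier work and Section X concludes. The appendices contain the proofs.

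## II. Illustrative Example

A product's value net of its cost is $16$ with probability $7/16$ and $-16$ otherwise. The designer's research certifies a good product with probability $1/7$. One trial reveals the quality. One agent arrives at each date $t=0,1,\dots$, and the discount factor is $1/2$.

In ex ante terms, recommending a certified product yields $1$ per period. Trying an uncertified product costs $3$ and yields $6$ in each later period.

Suppose the designer tries the uncertified product at date 1. The agents' expected surpluses are

$$1,\ -2,\ 7,\ 7,\ 7,\dots$$

Agent 1 will refuse. With money the plan works: the designer charges agent 0 his surplus, saves it, and pays the resulting $2$ to agent 1.

Now suppose that she secretly holds the trial at date 0 with probability $1/3$ and at date 2 otherwise. The trial's expected discount factor is still $1/2$, so welfare is unchanged. The surpluses become

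$$0,\ 3,\ 1,\ 7,\ 7,\dots$$

Every agent obeys, and no money is used.

With noisy feedback, trials come in runs of random length, and moving a run affects every later agent. I show that the same kind of lottery still works.

## III. Model

One agent arrives at each date $t=0,1,\dots$. He receives $\theta$ if he consumes the product and $0$ otherwise. The net value $\theta$ is any integrable random variable with $E[\theta]<0$. I write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$, and $E[X;A]=E[X\mathbf 1_A]$.

**Information.** Each consumption is a *trial*. The designer's information after $n$ trials is $\mathcal F_n$, where $(\mathcal F_n)_{n\ge0}$ is any filtration. Let $m_n=E[\theta\mid\mathcal F_n]$. Her initial research is sometimes favorable:

$$g:=E[m_0^+]>0.$$

The model covers Beta–Bernoulli and Gaussian learning, good and bad news, and correlated reviews. It also covers an outside option whose value the designer knows privately.

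**Policies.** The designer commits to private recommendations $a_t\in\{0,1\}$. Let $N_t=a_0+\dots+a_{t-1}$, and let $d_n\le\infty$ be the date of trial $n+1$. The only restriction is that $d_n$ be determined by $\mathcal F_n$ and a private randomization $\zeta$, which is independent of $\theta$ and of all feedback.

**Incentives.** An agent observes the date and his own recommendation. His expected surplus from obeying is

$$f_t=E[a_t\theta]=E[a_tm_{N_t}].$$

A policy is *incentive compatible* if $f_t\ge0$ for all $t$. Advice not to consume is then obeyed too, since $E[(1-a_t)\theta]=E[\theta]-f_t<0$.

**Objective.** For a discount factor $\delta\in(0,1)$, welfare and discounted consumption are

$$U=\sum_t\delta^tf_t,\qquad Q=\sum_t\delta^tE[a_t].$$

The designer maximizes $J_\beta=U+\beta Q$, where $\beta\ge0$ is her commission. She is *benevolent* if $\beta=0$.

**Benchmarks.** I compare three regimes.

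- **First best.** The designer chooses among all policies.
- **Second best.** She chooses among incentive-compatible policies.
- **Self-financing.** She chooses among policies with $S_t:=\sum_{u\le t}\delta^uf_u\ge0$ for all $t$.

The last regime describes a designer who can use money. By disclosing everything and charging $m_{N_t}$, which may be negative, she collects $f_t$ from agent $t$ in expectation. She cannot collect more from an agent who is free to walk away. If she insures at fair odds and saves at gross rate $1/\delta$, then $S_t\ge0$ says that she need not borrow.

**The first-best experiment.** The Gittins index after $n$ trials is

$$G_n=\operatorname*{ess\,sup}_{\tau>n}\frac{E\left[\sum_{k=n}^{\tau-1}\delta^{k-n}m_k\mid\mathcal F_n\right]}{E\left[\sum_{k=n}^{\tau-1}\delta^{k-n}\mid\mathcal F_n\right]},$$

where $\tau\le\infty$ ranges over stopping times. The *$s$-index rule* recommends when $G_{N_t}>-s$ and does not when $G_{N_t}<-s$. The first-best policies are those that follow the $\beta$-index rule (Gittins, Glazebrook, and Weber 2011). Define

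$$\tau^-(s)=\inf\{n:G_n\le-s\},\qquad \tau^+(s)=\inf\{n:G_n<-s\}.$$

A policy *performs an $s$-experiment* if, almost surely, $N_\infty\le\tau^+(s)$, and $G_{N_\infty}\le-s$ whenever $N_\infty<\infty$. If ties $G_n=-s$ have probability zero, this says that $N_\infty=\tau^-(s)=\tau^+(s)$. The definition concerns which trials take place and ignores their dates.

## IV. Recommendations as a Substitute for Money

Call a policy *forthcoming* if $a_t=1$ whenever $m_{N_t}>0$. Call two policies *equivalent* if they have the same

$$w_n:=E[\delta^{d_n}\mid\mathcal F_n]\qquad\text{for every }n,$$

where $\delta^\infty=0$. Equivalent policies generate the same expected discounted consumption conditional on the quality and on all feedback. In particular, they have the same $U=\sum_nE[w_nm_n]$ and $Q=\sum_nE[w_n]$.

**Proposition 1.**

*(i) Every forthcoming, self-financing policy is equivalent to a forthcoming, incentive-compatible policy under which $f_t$ is nondecreasing.*

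*(ii) For every self-financing policy, there is a policy of the latter kind with weakly higher $U$ and $Q$. For each $\beta\ge0$, a second-best policy exists, and every second-best policy is optimal among self-financing policies.*

Consider a run of consecutive recommendations that begins at date $t+1$, after a pause. Move the whole run one period earlier with probability $\eta\delta$ and one period later with probability $\eta$. The new policy is equivalent to the old one.

The change lowers the balance $S_t$ and weakly raises every later balance. This is because a run's expected payoff grows with its age: beliefs do not drift, and runs end only at unfavorable beliefs. The designer can therefore push any balance forward in time until no costly restart remains. From then on, no agent needs a subsidy.

## V. Optimal Recommendation Policy

**Proposition 2.** *Let $\beta=0$. For every second-best policy there is a date*

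$$T\le\frac{\ln\left(E[\theta^+]/g\right)}{\ln(1/\delta)}\tag{1}$$

*with the following properties.*

*(i) $f_t=0$ for $t<T$, and $f_T>0$. From date $T$ on, the policy follows the first-best index rule.*

*(ii) The policy performs a $0$-experiment, and almost surely, for all $t$,*

$$\min\{t-T,\tau^-(0)\}\le N_t\le\min\{t,\tau^+(0)\}.\tag{2}$$

*(iii) Before $T$, the expected loss on unwarranted recommendations, $E[a_tm_{N_t}^-]$, equals $E[m_{N_t}^+]$. It starts at $g$ and is nondecreasing.*

The upper bound in (2) says that the designer never buys credibility with a socially wasteful trial. Simply deleting such trials does not prove this, because their good outcomes may sustain the obedience of later agents. But the deleted trials have nonpositive present value over every horizon. The shortened policy is therefore self-financing, and Proposition 1 makes it incentive compatible at no loss.

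Part (iii) extends the gradual buildup of "spam" found by Che and Hörner. The proposition does not say in closed form which histories are paused before $T$. It shows that, apart from ties, this choice has no effect on what is eventually learned.

The bound (1) is essentially tight. Replace the payoffs $1$, $3$, and $6$ in Section II by $g$, $k>g$, and $y$, with $1+y/k>1/\delta$, so that the trial is worthwhile. Let $x_t$ be the probability that an uncertified product is tried before date $t$. Obedience requires $k(x_{t+1}-x_t)\le g+yx_t$. Since $x_{T+1}=1$ and $E[\theta^+]=g+y$,

$$T+1\ge\frac{\ln(E[\theta^+]/g)}{\ln(1+y/k)}.$$

The denominator can be arbitrarily close to $\ln(1/\delta)$.

## VI. A Biased Designer

With a large commission, the incentive constraints bind forever. The designer never reaches an unconstrained phase, but her experiment is still a Gittins experiment.

**Proposition 3.** *There is a cap $\beta^*\in(0,\infty)$ such that, for each $\beta\ge0$, every second-best policy performs a $\min\{\beta,\beta^*\}$-experiment. Moreover:*

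*(i) If $\beta<\beta^*$, agents receive zero surplus before some finite date, and the policy follows the $\beta$-index rule from that date on.*

*(ii) If $\beta>\beta^*$, the second-best policies are exactly those that maximize $Q$ subject to incentive compatibility. They give every agent zero surplus.*

*(iii) Let $Z=\inf_nG_n$. If $Z$ has no atom in $(-\infty,0)$, then*

$$\beta^*=\min\{s>0:E[\theta;Z>-s]=0\}.$$

*(iv) If $\theta\in\{1-c,-c\}$ and infinitely many trials reveal $\theta$, then $\beta^*=c$.*

In part (iii), $\{Z>-s\}$ is the event that the $s$-index rule never drops the product. The cap is the smallest commission at which surviving products are, on average, just worth their cost. It can be computed from the unconstrained bandit alone. By part (ii), it also determines what is learned by a seller who cares only about sales.

## VII. Competing Products

Now let there be $K$ products, with net values $\theta_i\in\{1-c,-c\}$ and $c\in(0,1)$. The designer is benevolent and recommends one product or none. Incentive compatibility requires that an agent prefer her advice to every other product and to the outside option.

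Each trial produces a review. Reviews are independent given the qualities, with a distribution that depends only on the quality of the product tried. Their likelihood ratio, good to bad, lies in

$$\{1/\Lambda,\ 1,\ \Lambda,\ \infty\}\qquad\text{for some }\Lambda>1.$$

This includes likes and dislikes of equal accuracy, possibly with missing reviews. It also includes the discrete-time version of Che and Hörner's breakthroughs.

The designer initially observes a vector of *scores* $z\in\mathbb Z^K$ with an exchangeable distribution. Given $z$, the qualities are independent, and the odds that product $i$ is good are a fixed constant times $\Lambda^{z_i}$. For example, the products may be i.i.d. and the scores may count net likes in staff reviews. A review changes a score by $-1$, $0$, or $1$, or certifies the product as good.

A *leader* is a product with the highest posterior mean. If every trial goes to a leader, the sorted scores form a Markov chain indexed by the number of trials. Let $m_n$ be the leader's posterior mean along this chain. Define $g$, $G_n$, and $\tau^\pm$ from it as before, and assume $g>0$.

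**Proposition 4.** *In this model a second-best policy exists. Every first-best and every second-best policy recommends only leaders. Every second-best policy satisfies Proposition 2, with $E[\max_i\theta_i^+]$ in place of $E[\theta^+]$. Its welfare equals the highest welfare of any self-financing policy.*

Thus, apart from ties, the second best tries the same products in the same order as the first best and stops at the same point.

The index theorem does not give this conclusion, because incentive constraints make the designer's effective discounting nongeometric. She might then inspect a runner-up in order to decide whether to pause the leader. Appendix IV rules this out for every nonincreasing discount sequence with a finite horizon, which suffices.

## VIII. Extensions

### VIII.A. Continuous Time

Return to one product and a benevolent designer, with discount rate $r>0$. Agents arrive in a unit flow, and the designer recommends to a randomly chosen fraction $\alpha_t\in[0,1]$. Her information after cumulative consumption $x$ is $\mathcal F_x$, for any complete, right-continuous filtration. Brownian and Poisson feedback are examples.

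A policy is a process $X_t=\int_0^t\alpha_u\,du$ such that each $X_t$ is a possibly randomized stopping time. It is incentive compatible if $E[\theta\alpha_t]\ge0$ for almost every $t$. Retain the assumptions $E[\theta]<0<g$.

The first best runs at full speed until a stopping time that maximizes $v(\tau)=E[\theta(1-e^{-r\tau})]$. The associated reward process, $\int_0^xre^{-ru}E[\theta\mid\mathcal F_u]\,du$, is continuous on $[0,\infty]$ and integrably bounded. Such a problem has a smallest and a largest optimal stopping time, $\tau^-$ and $\tau^+$, and independent randomization does not change them (El Karoui 1981).

**Proposition 5.** *A second-best policy exists. For each one there is a date $T\le r^{-1}\ln(E[\theta^+]/g)$ such that almost all agents before $T$ receive zero surplus and, almost surely, for all $t$,*

$$\min\{t-T,\tau^-\}\le X_t\le\min\{t,\tau^+\}.$$

### VIII.B. Background Learning

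In Che and Hörner's baseline model, good news also arrives without consumption, so that model is not a special case of Section III. Some background learning can be accommodated, but not all.

Suppose that before each date $t\ge1$, with independent probability $\rho\in(0,1)$, research reveals $\theta$. A benevolent designer then recommends the product if $\theta>0$ and withholds it if $\theta<0$. Let $f_t$ now denote surplus conditional on no revelation, and put $e_t=((1-\rho)^{-t}-1)E[\theta^+]$. The constraint is $f_t+e_t\ge0$, and welfare is $\sum_t(\delta(1-\rho))^t(f_t+e_t)$.

Since $e_t$ is nonnegative and nondecreasing, $f_t+e_t$ inherits inequality (5) below. The other steps are unaffected by a fixed addition to each agent's surplus. So Proposition 2(i)–(ii) holds until the revelation, with the index computed at discount factor $\delta(1-\rho)$.

General background learning can change what is learned. Let $\delta=1/2$, let one trial reveal $\theta$, and let the initial signal have three equally likely values:

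- *Safe:* $\theta=1$.
- *Marginal:* $\theta$ is $1.8$ or $-3.8$ with equal probability.
- *Pending:* a free signal arrives just before date 1. With probability $1/2$ it shows that $\theta=-100$. Otherwise the product is *promising*, and $\theta$ is $40$ or $-48$ with equal probability.

Multiply ex ante payoffs by three. Trying the marginal product has present value $-0.1$, so the first best never tries it. Trying the promising product costs $2$ and then yields $10$ per period.

Take an incentive-compatible policy that never tries the marginal product. Suppose it tries the pending product at date 0 with probability $x$, and first tries the promising product at date 1 with probability $y$. Obedience requires $52x\le1$ and $2y\le1+10x$. Welfare is then at most

$$2+8x+4y+2(1-x-y)\le5+16x<5.4.$$

Trying the marginal product at date 0 instead permits $y=0.95$, with the remaining promising trials at date 2. This policy is incentive compatible and yields $5.8$. Every second-best policy therefore runs, with positive probability, a trial that the first best rejects.

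## IX. Related Literature

Kremer, Mansour, and Perry (2014) solve the recommendation problem for two actions when one trial reveals an action's value. Cohen and Mansour (2019) treat more actions, with deterministic rewards and restricted supports. Che and Hörner (2018) allow gradual feedback about a binary quality. The equality of thresholds in their Proposition 1 prompted this paper. Papanastasiou, Bimpikis, and Savva (2018) study two products with noisy feedback as a constrained Markov decision problem, without a full characterization.

The closest work is Lyu (2026). He uses Lagrangian duality to solve a one-product model with binary quality, general signals, and a finite life. He finds U-shaped recommendation standards and temporary suspensions, and he studies platform bias. As I recall, his analysis also yields declining multipliers and a binding phase followed by an unconstrained one, partly beyond binary quality. Declining multipliers are the dual counterpart of the equality of values in Proposition 1(ii), and I claim no priority for that idea or for the two phases. The contributions here are the policy-by-policy equivalence with money, the pathwise identity of experiments with its delay bound, the cap on commissions, and the results for competing products and general continuous-time feedback.

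Mansour, Slivkins, and Syrgkanis (2020) and Sellke and Slivkins (2021) bound regret and sample complexity for broader classes of multi-armed problems, rather than characterize optimal policies. Avery, Resnick, and Zeckhauser (1999) and Frazier et al. (2014) study payments for exploration. When agents can wait, stopping decisions are distorted (Chen et al. 2024; Lyu and Liao 2026).

Several tools are borrowed. The interchange identity in Appendix IV is in the tradition of Feldman (1962), and the ordering argument there resembles those for shortest-queue routing (Winston 1977). Banks and Sundaram (1992) show that following the leader is optimal in unconstrained two-type bandits with geometric discounting. Treating delay as random stopping is familiar from proofs of the index theorem (Varaiya, Walrand, and Buyukkoc 1985). The existence argument in Appendix V follows Baxter and Chacon (1977).

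## X. Conclusion

In the one-product model, an optimal benevolent recommender reaches the same verdict as a planner, on the same evidence. Users' incentives cost her only time. Prices and subsidies cannot recover the lost welfare unless she can borrow or draw on outside funds.

Section VII establishes the same conclusion for competing products under a restricted class of reviews. I do not know whether it holds for symmetric binary-quality products under every review technology.

## Appendix I. Proof of Proposition 1

Appendices I and II use only two facts about payoffs, except in deriving (1). First, $f_t=E[a_tm_{N_t}]$. Second, $(m_n)$ is a *submartingale* with $|m_n|\le E[\xi\mid\mathcal F_n]$ for some integrable $\xi$. This generality is needed in Appendix IV. Put $B=E[\xi]/(1-\delta)$.

**Step 1: Compactness.** Associate with a policy the array $x_{t,n}=\Pr[d_n=t\mid\mathcal F_n]$. The conditional probability that $N_t=n$ is

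$$y_{t,n}=\mathbf 1_{\{n=0\}}+\sum_{u<t}(x_{u,n-1}-x_{u,n}),\qquad x_{u,-1}:=0,$$

and $0\le x_{t,n}\le y_{t,n}$. Conversely, any array of $\mathcal F_n$-measurable variables satisfying these inequalities comes from a policy: at date $t$, after $n$ trials, recommend with probability $x_{t,n}/y_{t,n}$.

The set of arrays is convex, and it is compact in the product of the weak* topologies of $L^\infty(\mathcal F_n)$. The quantities $f_t$, $S_t$, $U$, $Q$, and $w_n$ are continuous and affine in the array. Being forthcoming is the closed condition that $x_{t,n}=y_{t,n}$ on $\{m_n>0\}$. In particular, second-best policies exist.

**Step 2: Making a policy forthcoming.** Let

$$F_t=\sum_{u\le t}f_u=E\Big[\sum_{n<N_{t+1}}m_n\Big].$$

Summation by parts gives

$$S_t=\delta^tF_t+(1-\delta)\sum_{u<t}\delta^uF_u,\qquad U=(1-\delta)\sum_u\delta^uF_u,\tag{3}$$

and $Q=(1-\delta)\sum_u\delta^uE[N_{u+1}]$.

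Given a policy, set $a'_t=1$ if and only if either $m_{N'_t}>0$, or $N'_t=N_t$ and $a_t=1$. This defines a forthcoming policy with $N'_t\ge N_t$. Every $n\in[N_t,N'_t)$ has $m_n>0$, because the second clause cannot have caused that trial. Hence $F'_t\ge F_t$, and all of $S_t$, $U$, and $Q$ weakly rise.

If the original policy is not forthcoming, then $F'_t>F_t$ at the first date at which it fails to be so. In that case $U$ rises strictly.

**Step 3: The timing lottery.** Fix a forthcoming policy and a date $t$. On the event $\{a_t=0,\ a_{t+1}=1\}$, let $L\le\infty$ be the number of consecutive recommendations starting at $t+1$. Elsewhere let $L=0$. Put

$$b_j=E[m_{N_t+j};L>j]\quad(j\ge0),\qquad b_j=0\quad(j<0),\qquad\kappa_j=b_j-b_{j-1}.$$

The policy pauses only when $m\le0$, so $\kappa_0=b_0\le0$. The same fact and the submartingale property give, for $j\ge1$,

$$b_j\ge E[m_{N_t+j};L\ge j]\ge b_{j-1}.\tag{4}$$

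Splitting $f_{t+1}$ according to $a_t$ gives, in the same way,

$$f_{t+1}\ge E[m_{N_{t+1}};a_t=1]+b_0\ge f_t+b_0.\tag{5}$$

Let $0<\eta\le1/(1+\delta)$ and draw an independent lottery. With probability $\eta\delta$, subtract one from the date of every trial in the run. With probability $\eta$, add one. Leave all other dates unchanged.

The result is a policy. The dates adjacent to the run were idle, so trial dates remain strictly increasing. Whether trial $n+1$ belongs to the run is determined by $d_0,\dots,d_n$, so the new $d_n$ has the required measurability. The new policy pauses only at trial counts at which the old one did, so it is forthcoming. It is equivalent to the old one because

$$\eta\delta\cdot\delta^{-1}+\eta\cdot\delta+(1-\eta\delta-\eta)=1.$$

The run contributed $b_{u-t-1}$ to $f_u$. The lottery therefore changes $f_u$ by $\eta(\delta\kappa_{u-t}-\kappa_{u-t-1})$. The discounted sum telescopes:

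$$S'_u-S_u=\eta\,\delta^{u+1}\kappa_{u-t}.\tag{6}$$

This is zero for $u<t$ and equals $\eta\delta^{t+1}b_0$ for $u=t$. By (4), it is nonnegative for $u>t$.

**Step 4: An extremal policy.** Consider the forthcoming, self-financing policies equivalent to the given one. Their arrays form a nonempty compact set. Minimize $S_0$ over it, then $S_1$ over the minimizers, and so on. These nested compact sets have a common element. Take the corresponding policy.

Suppose $S_t>0$. If the $b_0$ associated with date $t$ were negative, (6) with small $\eta$ would lower $S_t$, preserve all earlier balances, and keep every balance nonnegative. This contradicts the choice of policy. So $b_0=0$, and (5) gives $f_{t+1}\ge f_t$.

Let $T\le\infty$ be the first date with $S_T>0$. Then $f_t=0$ for $t<T$. If $T$ is finite, then $f_T>0$, and induction gives $S_t>0$ and $f_{t+1}\ge f_t>0$ for all $t\ge T$. This proves (i).

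Part (ii) follows from (i), Steps 1 and 2, and the fact that incentive-compatible policies are self-financing. ∎

## Appendix II. Proof of Proposition 2

Fix $s\ge0$ and define

$$C_n=\operatorname*{ess\,sup}_{\tau>n}E\Big[\sum_{k=n}^{\tau-1}\delta^{k-n}(m_k+s)\Bigm|\mathcal F_n\Big],\qquad V_n=C_n^+.$$

The dynamic programming equation of optimal stopping is $C_n=m_n+s+\delta E[V_{n+1}\mid\mathcal F_n]$ (Neveu 1975, ch. VI). The denominators in the definition of $G_n$ lie in $[1,1/(1-\delta)]$. Hence $C_n$ has the sign of $G_n+s$, and $|C_n|\ge|G_n+s|$.

For any policy, define the loss at date $t$ by

$$\ell_t=a_tC_{N_t}^-+(1-a_t)(1-\delta)C_{N_t}^+.$$

It vanishes exactly when $a_t$ agrees with the $s$-index rule. Let $E_t$ condition on the designer's information at date $t$, including $\zeta$. Checking both values of $a_t$ gives

$$a_t(m_{N_t}+s)=V_{N_t}-\delta E_t[V_{N_{t+1}}]-\ell_t.\tag{7}$$

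The expectations $E[V_{N_t}]$ are bounded. So switching to the $s$-index rule at date $t$ raises $J_s$ by $\delta^t\Gamma_t$, where

$$\Gamma_t=\sum_{u\ge t}\delta^{u-t}E[\ell_u].$$

After such a switch from a self-financing policy, every balance is at least $-\delta^tB$.

**Lemma 6.** *Take a second-best policy for commission $s$.*

*(a) Almost surely, $N_\infty\le\tau^+(s)$.*

*(b) If $f_T>0$, the policy follows the $s$-index rule from date $T$ on.*

*(c) If $\Gamma_t\to0$, the policy performs an $s$-experiment.*

*Proof.* By Proposition 1, the policy maximizes $J_s$ among self-financing policies.

(a) Let $\sigma=\tau^+(s)$ and $I_t=\mathbf 1_{\{N_t\ge\sigma\}}$. Since $V_\sigma=0$ when $\sigma<\infty$, we have $I_0V_0=0$ and $I_tV_{N_{t+1}}=I_{t+1}V_{N_{t+1}}$. Multiply (7) by $\delta^tI_t$, take expectations, and sum:

$$\sum_{t\le u}\delta^tE[I_ta_t(m_{N_t}+s)]=-\delta^{u+1}E[I_{u+1}V_{N_{u+1}}]-\sum_{t\le u}\delta^tE[I_t\ell_t]\le0.$$

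Now delete all recommendations with $I_t=1$. Since $s\ge0$, every $S_u$ weakly rises, so the new policy is self-financing. The objective rises by $\sum_t\delta^tE[I_t\ell_t]$. This is positive if $\Pr[N_\infty>\sigma]>0$, because $C_\sigma<0$. Optimality rules that out.

(b) Switch to the index rule at date $T$ with independent probability $\eta$. Balances before $T$ are unchanged. The others are at least $\delta^T((1-\eta)f_T-\eta B)$, which is positive for small $\eta$. The objective rises by $\eta\delta^T\Gamma_T$, so $\Gamma_T=0$.

(c) On $\{N_\infty<\infty\}$, the loss $\ell_t$ eventually equals $(1-\delta)C^+_{N_\infty}$. Since $E[\ell_t]\le\Gamma_t\to0$, Fatou's lemma gives $G_{N_\infty}\le-s$ there. Combine this with (a). ∎

Now let $s=0$. Recommending forever on $\{m_0>0\}$, and never otherwise, gives $f_t\ge g$ at every date. So a second-best policy has $U\ge g/(1-\delta)$. Let $T$ be its first date with $f_T>0$. Since $f_t\le E[\theta^+]$, we get $g\le\delta^TE[\theta^+]$, which is (1).

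Lemma 6 gives part (i), the $0$-experiment, and the upper bound in (2). If $t\ge T$ and $N_t<\tau^-(0)$, the index was positive at all dates in $[T,t)$. Hence $N_t\ge t-T$, which gives the lower bound.

For (iii), the policy is forthcoming, by Step 2 of Appendix I and Proposition 1. Thus $f_t=E[m^+_{N_t}]-E[a_tm^-_{N_t}]$, and this is zero before $T$. The first term is nondecreasing by optional sampling. ∎

## Appendix III. Proof of Proposition 3

**Step 1: The cap.** Let $\Psi(\beta)$ be the second-best value, which is continuous in $\beta$. Let $Q_0$ be the maximum of $Q$ over incentive-compatible policies with $U=0$. The set

$$\mathcal B=\{\beta\ge0:\Psi(\beta)=\beta Q_0\}$$

consists of the commissions for which some optimal policy has $U=0$. It is closed and excludes $0$.

If $\beta\notin\mathcal B$, every optimal policy has some $f_T>0$. By Lemma 6, it has the form stated in (i) and performs a $\beta$-experiment.

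For such a $\beta$, choose an optimal policy with nondecreasing $f_t$, as Proposition 1 allows. Under it, $a_t\to1$ on $\{Z>-\beta\}$ and $a_t\to0$ on $\{Z<-\beta\}$. Therefore

$$0<\lim_tf_t\le E[\theta;Z>-\beta]+E[\theta^+;Z=-\beta].\tag{8}$$

We have $Z\ge\inf_nm_n>-\infty$ almost surely. So the right side tends to $E[\theta]<0$ as $\beta\to\infty$, and $\mathcal B$ is nonempty. Let $\beta^*=\min\mathcal B$.

For $\beta>\beta^*$,

$$J_\beta=\frac{\beta}{\beta^*}J_{\beta^*}-\Big(\frac{\beta}{\beta^*}-1\Big)U,\qquad Q=\frac{J_{\beta^*}-U}{\beta^*}.$$

Incentive-compatible policies have $U\ge0$. Hence both objectives are maximized exactly by the $\beta^*$-optimal policies with $U=0$. These have $f_t=0$ for all $t$, which proves (ii).

**Step 2: The experiment at the cap.** Lemma 6 already covers $\beta^*$-optimal policies with $U>0$. Let $\pi$ be one with $U=0$, and compute $\Gamma_t$ with $s=\beta^*$. By Lemma 6(c), it suffices to show that $\Gamma_t\to0$.

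Take $\beta\in(0,\beta^*)$ and a $\beta$-optimal policy $\pi'$, with welfare $u>0$. From $u+\beta Q(\pi')\ge\beta Q(\pi)$ we obtain

$$J_{\beta^*}(\pi')\ge\Psi(\beta^*)-(\beta^*/\beta-1)u.$$

Take $t$ large enough that $S_k(\pi')\ge u/2$ for all $k\ge t$. Let $\pi^t$ follow $\pi$ before $t$ and the $\beta^*$-index rule afterward. Its balances are zero before $t$ and at least $-\delta^tB$ afterward.

Play $\pi'$ with probability $\eta$ and $\pi^t$ otherwise, where $\eta/(1-\eta)=2\delta^tB/u$. The mixture is self-financing, so its value is at most $\Psi(\beta^*)$. That is,

$$(1-\eta)\delta^t\Gamma_t\le\eta(\beta^*/\beta-1)u,\qquad\text{or}\qquad\Gamma_t\le2B(\beta^*/\beta-1).$$

Letting $t\to\infty$ and then $\beta\uparrow\beta^*$ gives $\Gamma_t\to0$.

**Step 3: The formulas.** Keep the policy $\pi$. On $\{Z>-\beta^*\}$ we have $\ell_t\ge(1-a_t)(1-\delta)(Z+\beta^*)$, so $a_t\to1$ in probability there. On $\{Z<-\beta^*\}$, Lemma 6(a) gives $a_t\to0$.

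If $Z$ has no negative atom, it follows that $0=\lim_tf_t=E[\theta;Z>-\beta^*]$. By (8), there is no smaller positive root. This proves (iii).

In case (iv), $Z\ge-c$, so (8) fails for every $\beta>c$. Thus $\beta^*\le c$. Suppose that $\beta^*<c$. On $\{\theta=-c\}$,

$$C_n\le m_n+\beta^*+\frac{\delta}{1-\delta}E[(\theta+\beta^*)^+\mid\mathcal F_n]\longrightarrow\beta^*-c<0,$$

so $a_t\to0$ there. Let $A=\{m_n>0\text{ for all }n\}$. On $A$ we have $Z\ge0$, so $a_t\to1$ in probability. Optional stopping at the first $n$ with $m_n\le0$ gives $E[\theta;A]\ge g$. Hence $\liminf_tf_t\ge g$, contradicting $f_t=0$. ∎

## Appendix IV. Proof of Proposition 4

The state is the vector of scores and certifications. Let $\mu_i$ be product $i$'s posterior mean. Let $P_i$ be the expectation operator over the state after one trial of $i$. Action $0$ is a pause, with $\mu_0=0$ and $P_0$ the identity. The operators commute, and $P_i\mu_j=\mu_j$.

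The probabilities of a certification and of a unit increase are nondecreasing in the product's score. The probability of no change is constant. So the outcomes, ranked as decrease, no change, increase, and certification, are stochastically increasing in the score.

**Step 1: An order on states.** Let $\sigma_k(z)$ be the sum of the $k$ largest scores. Write $z\succeq z'$ if $\sigma_k(z)\ge\sigma_k(z')$ for all $k$. States with a certified product are ranked equal to each other and above all others. Call a function *monotone* if it is nondecreasing in this order.

Applying the same outcome to a leader in each of two states preserves their order. This is immediate except for a decrease. A decrease lowers $\sigma_k(z)$ by one exactly when $k\ge j(z)$, where $j(z)$ is the number of leaders. The order could fail only if $\sigma_k(z)=\sigma_k(z')$ for some $k$ with $j(z)\le k<j(z')$.

In that case let $M=\max_iz'_i$. Then $\sigma_k(z)=kM$ and $\sigma_{k+1}(z)\ge(k+1)M$. So the $(k+1)$st largest score of $z$ is at least the average of the $k$ largest. Hence $j(z)\ge k+1$, a contradiction.

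Better outcomes lead to higher states. Coupling the outcomes now shows that the expectation of a monotone function after a trial of a leader is monotone.

**Step 2: Leaders are optimal under nonincreasing discounting.** Fix a horizon $H$ and weights $\Delta_0,\dots,\Delta_H\ge0$. Put $D_t=\sum_{u=t}^H\Delta_u$ and define

$$W^i_t=D_t\mu_i+P_iW_{t+1},\qquad W_t=\max_{0\le i\le K}W_t^i,\qquad R^i_t=W_t-W^i_t.$$

All these quantities are zero for $t>H$. Substituting $W_{t+1}=W^j_{t+1}+R^j_{t+1}$ gives

$$W^i_t=D_t\mu_i+D_{t+1}\mu_j+P_iP_jW_{t+2}+P_iR^j_{t+1}.$$

Interchange $i$ and $j$ and subtract:

$$W^i_t-W^j_t=\Delta_t(\mu_i-\mu_j)+P_iR^j_{t+1}-P_jR^i_{t+1}.\tag{9}$$

Let $h_t=W_t^i-W_t^0$ for a leader $i$. By symmetry, the choice of leader does not matter. I show by backward induction that $h_t$ is monotone and that

$$W^i_t-W^j_t\ge\Delta_t(\mu_i-\mu_j)\quad\text{for every leader $i$ and product $j$.}\tag{10}$$

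Both claims are trivial after $H$. Assume them at $t+1$, and write $h=h_{t+1}$ and $R^i=R^i_{t+1}$. Then $R^0=h^+$, and $R^i=h^-$ wherever $i$ is a leader. Taking $j=0$ in (9) gives, for every product $i$,

$$W^i_t-W^0_t=\Delta_t\mu_i+P_ih^+-R^i.\tag{11}$$

For a leader, the right side is $\Delta_t\max_{j\ge1}\mu_j+P_ih^++\min\{h,0\}$. By Step 1, $h_t$ is monotone.

In a state with a certified product, $W^i_t-W^j_t=D_t(\mu_i-\mu_j)$, so (10) holds. It also holds between tied leaders. So take finite scores, a leader $i$, and a product $j$ with $z_j\le z_i-1$. Let $\mathbf e_j$ denote the $j$th unit vector.

*Case 1: $h(z-\mathbf e_j)<0$.* By (11),

$$W^i_t-W^j_t=\Delta_t(\mu_i-\mu_j)+(P_ih^+-P_jh^+)+(R^j-R^i).$$

The last term is nonnegative by the induction hypothesis. In the middle term, a decrease contributes nothing to $P_jh^+$. Each other outcome is at least as likely for $i$ as for $j$. It also leads to a weakly higher state, since $z+\mathbf e_i\succeq z+\mathbf e_j$. So the middle term is nonnegative, and (10) holds.

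*Case 2: $h(z-\mathbf e_j)\ge0$.* At each of $z-\mathbf e_j$, $z$, and $z+\mathbf e_j$, product $i$ is a leader and $h\ge0$. Thus $R^i=0$ at all three. Let $q_i\ge q_j$ be the certification probabilities. Then

$$P_jR^i=q_jD_{t+1}(1-c-\mu_i)\le q_iD_{t+1}(1-c-\mu_j)\le P_iR^j.$$

Now (9) gives (10), which completes the induction.

**Step 3: Domination.** A *leader policy* recommends only leaders. The joint law of its sorted scores and pauses is that of a randomized policy for the chain in Section VII. The reward $m_n$ on that chain is a maximum of bounded martingales, so it is a bounded submartingale. Appendices I and II therefore apply to leader policies under the constraints $f_t\ge0$.

Take any policy $\pi$, with surpluses $f_t$ and cumulative surpluses $F_t$. Let $\varepsilon_t$ be the expected shortfall of the recommended product's mean from the leader's at date $t$, counting pauses as zero. Telescoping the values $W_t$ and using (10),

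$$\sum_{t\le H}\Delta_tF_t(\pi)=\sum_{t\le H}D_tf_t(\pi)\le E[W_0]-\sum_{t\le H}\Delta_t\varepsilon_t.$$

A leader policy attains $E[W_0]$.

The vectors $(F_0,\dots,F_H)$ of leader policies form a compact convex set, and the weights $\Delta_t\ge0$ were arbitrary. By separation, some leader policy satisfies

$$F_t\ge F_t(\pi)+\varepsilon_t\qquad\text{for all }t\le H.$$

By compactness, one leader policy does so for all $t$. By (3), it has weakly higher balances and welfare than $\pi$. Its welfare is strictly higher unless $\pi$ is a leader policy. In particular, first-best policies are leader policies.

**Step 4: Incentives.** Let $U^*$ be the highest welfare of a leader policy with $f_t\ge0$ for all $t$. By Step 3 and Proposition 1, every self-financing policy has welfare at most $U^*$, strictly so unless it is a leader policy. This includes every incentive-compatible policy.

Conversely, take a forthcoming policy for the chain that attains $U^*$, and break ties among leaders uniformly. By exchangeability, $E[\theta_i;\ i\text{ is recommended at }t]=f_t/K\ge0$. No other product is a profitable deviation, since a leader is recommended. A pause occurs only when every posterior mean is nonpositive, so it too is obeyed.

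The second-best value is thus $U^*$, and it is attained. Every second-best policy is an optimal leader policy, so Appendix II applies to it. The bound on $T$ uses $f_t\le E[\max_i\theta_i^+]$. ∎

## Appendix V. Proof of Proposition 5

Let $F(t)=E[\theta X_t]$. Incentive compatibility means that $F$ is nondecreasing. Define

$$S(t)=\int_0^te^{-ru}\,dF(u)=e^{-rt}F(t)+r\int_0^te^{-ru}F(u)\,du,\qquad U=S(\infty).$$

Call a policy self-financing if $S\ge0$.

**Step 1: Existence.** Take a maximizing sequence $X^i$. For rational $t,x\ge0$, let $Y^i(t,x)=\Pr[X^i_t>x\mid\mathcal F_x]$. Along a subsequence, these converge weakly in $L^2$ to $\mathcal F_x$-measurable variables $Y(t,x)$. The limit is nondecreasing in $t$ and nonincreasing in $x$. It satisfies $Y(0,x)=0$ and $Y(t+u,x+u)\le Y(t,x)$.

With $\zeta$ uniform on $[0,1]$, set $X_t=\inf\{x\in\mathbb Q_+:Y(t,x)\le\zeta\}$. This is nondecreasing and 1-Lipschitz in rational $t$, and it extends to a policy. Riemann sums in $x$ of mesh $h$ approximate $F^i(t)$ and $F(t)$ within $hE|\theta|$. Hence $F^i\to F$ pointwise, and $X$ is second best.

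**Step 2: Money does not help.** Let $X$ be self-financing and let $h>0$ be small. Put $N_j=\lceil X_{jh}/h\rceil$. This is a discrete policy for the filtration $(\mathcal F_{nh})$, because $\{d_n=j\}=\{X_{jh}\le nh<X_{(j+1)h}\}$.

Run it in continuous time with periods of length $h$. Cumulative consumption changes by at most $2h$. So $U$ and each $S(t)$ change by at most $2hE|\theta|$.

Delay this policy by a whole number of periods, of total length $d\in[\sqrt h,2\sqrt h]$. With probability $h^{1/4}$, replace it by the policy that always recommends on $\{m_0>0\}$ and never otherwise. The mixture has

$$S(t)\ge h^{1/4}g\,\frac{1-e^{-rt}}{r}-2hE|\theta|\,\mathbf 1_{\{t>d\}}\ge0$$

for small $h$. Proposition 1, with $\delta=e^{-rh}$, gives an incentive-compatible policy with at least its welfare. As $h\to0$, the mixture's welfare tends to that of $X$. So second-best policies are optimal among self-financing ones.

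**Step 3: Delay as random stopping.** For any policy and any $k\ge0$, let

$$\tau_k=\inf\{t:t-X_t>k\}-k.$$

Then $\{\tau_k\ge x\}=\{X_{x+k}\ge x\}$. Thus $\tau_k$ is a stopping time, and $\tau_k\uparrow X_\infty$. Changing variables to idle time gives

$$\int_0^\infty e^{-rt}\,dX_t=\frac1r-\int_0^\infty e^{-r(\tau_k+k)}\,dk,\qquad\text{so}\qquad U=\int_0^\infty e^{-rk}v(\tau_k)\,dk.\tag{12}$$

**Step 4: The upper bound.** Let $X$ be second best. Replacing $X$ by $X\wedge\tau^+$ replaces $\tau_k$ by $\tau_k\wedge\tau^+$, and

$$v(\tau_k\wedge\tau^+)-v(\tau_k)=v(\tau^+)-v(\tau_k\vee\tau^+)\ge0.$$

The inequality is strict if $\Pr[\tau_k>\tau^+]>0$. The same comparison, applied to the policy stopped at date $t$, shows that each $S(t)$ weakly rises. By Step 2 and (12), $X_\infty\le\tau^+$ almost surely.

**Step 5: The lower bound.** Let $T=\sup\{t:F(t)=0\}$. The inequalities $g/r\le U\le e^{-rT}E[\theta^+]/r$ give the stated bound on $T$.

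Fix $t>T$. Let $X'$ agree with $X$ until $t$ and then run at full speed until $\tau^+$. Since $S(u)\ge S(t)>0$ for $u\ge t$, playing $X'$ with small probability is self-financing. Hence $U(X')\le U(X)$.

Let $A_k=\{\tau_k\ge t-k\}$, an event known at $\tau_k$. Then $\tau'_k$ equals $\tau^+$ on $A_k$ and $\tau_k$ elsewhere. Let $\tau''_k$ equal $\tau_k$ on $A_k$ and $\tau^+$ elsewhere. This is a stopping time because $\tau_k\le\tau^+$, and

$$v(\tau'_k)-v(\tau_k)=v(\tau^+)-v(\tau''_k)\ge0.$$

By (12), equality holds for almost every $k$. For $k\ge t$ we have $\tau'_k=\tau^+$. So $\tau_k$ is optimal, and $\tau_k\ge\tau^-$, for almost every such $k$. This gives $X_u\ge\min\{u-k,\tau^-\}$ for all $u$. Let $k\downarrow t$ and then $t\downarrow T$. ∎

## References

Avery, C., P. Resnick, and R. Zeckhauser (1999). "The Market for Evaluations." *American Economic Review* 89.

Banks, J. S., and R. K. Sundaram (1992). "A Class of Bandit Problems Yielding Myopic Optimal Strategies." *Journal of Applied Probability* 29.

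Baxter, J. R., and R. V. Chacon (1977). "Compactness of Stopping Times." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 40.

Che, Y.-K., and J. Hörner (2018). "Recommender Systems as Mechanisms for Social Learning." *Quarterly Journal of Economics* 133.

Chen, C.-H., H. Eraslan, J. Ishida, and T. Yamashita (2024). "Optimal Feedback Dynamics Against Free-Riding in Collective Experimentation." ISER Discussion Paper 1247.

Cohen, L., and Y. Mansour (2019). "Optimal Algorithm for Bayesian Incentive-Compatible Exploration." *ACM Conference on Economics and Computation*.

El Karoui, N. (1981). "Les aspects probabilistes du contrôle stochastique." *Lecture Notes in Mathematics* 876.

Feldman, D. (1962). "Contributions to the 'Two-Armed Bandit' Problem." *Annals of Mathematical Statistics* 33.

Frazier, P., D. Kempe, J. Kleinberg, and R. Kleinberg (2014). "Incentivizing Exploration." *ACM Conference on Economics and Computation*.

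Gittins, J., K. Glazebrook, and R. Weber (2011). *Multi-Armed Bandit Allocation Indices*, 2nd ed. Wiley.

Kremer, I., Y. Mansour, and M. Perry (2014). "Implementing the 'Wisdom of the Crowd.'" *Journal of Political Economy* 122.

Lyu, C. (2026). "Information Design for Social Learning on a Recommendation Platform." *Journal of Economic Theory*. Earlier version: PHBS Working Paper 20241201.

Lyu, C., and L. Liao (2026). "Information Design for Social Learning with Patient Agents." PHBS Working Paper 20260301.

Mansour, Y., A. Slivkins, and V. Syrgkanis (2020). "Bayesian Incentive-Compatible Bandit Exploration." *Operations Research* 68.

Neveu, J. (1975). *Discrete-Parameter Martingales*. North-Holland.

Papanastasiou, Y., K. Bimpikis, and N. Savva (2018). "Crowdsourcing Exploration." *Management Science* 64.

Sellke, M., and A. Slivkins (2021). "The Price of Incentivizing Exploration: A Characterization via Thompson Sampling and Sample Complexity." *ACM Conference on Economics and Computation*.

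Varaiya, P., J. Walrand, and C. Buyukkoc (1985). "Extensions of the Multiarmed Bandit Problem: The Discounted Case." *IEEE Transactions on Automatic Control* 30.

Winston, W. (1977). "Optimality of the Shortest Line Discipline." *Journal of Applied Probability* 14.
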